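# The WRFMR Model Can Fall to the Random-Guessing Exponent From Every Initial Condition in Large Games With Three or More Actions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** The weighted relative frequency of obtaining the maximal reward (WRFMR) is an independent learning algorithm for cooperative games. In its differential-equation model, optimal joint actions are known to be locally stable if they share no component action and the weight satisfies $\beta<1/2$. We study how much of this guarantee survives in arbitrary games with $n$ agents and $m$ actions each. For every constant weight $\beta\in(0,1/2)$, every $m\ge3$, every $\varepsilon>0$ and all large $n$, we construct a game in which all trajectories of the model converge to one joint strategy. This strategy obtains the maximal reward with probability at most $m^{-(1-\varepsilon)n}$. A team that starts arbitrarily close to an optimum therefore ends with almost the exponent of random guessing. The exponent is sharp for convergent trajectories, whose limits always succeed with probability at least $m^{1-n}$. Three actions are necessary: with two, the success probability never falls below $(1-\beta)^{n/2}$ times its initial value.

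**INDEX TERMS** Multi-agent reinforcement learning, repeated game, relative frequency, worst-case analysis.

## I. INTRODUCTION

Independent learners must coordinate without seeing each other's actions. One approach scores an action by how often it leads to the maximal reward. The WRFMR algorithm of Liu, Zhang and Wang [1] adds two features to this approach. It divides each frequency by the sum of the agent's frequencies, and it encourages exploration by subtracting the action probability with a weight $\beta$.

Theorem 1 of [1] states that, for $\beta<1/2$, every optimal joint action is asymptotically stable in the model of the algorithm, provided that no two optimal joint actions share a component. One might expect an approximate version without this proviso. The model sees only whether the reward is maximal, so suboptimal rewards cannot mislead it. At $\beta=0$, the probability of success never decreases. It is thus plausible that a small weight costs little, at least from a good initial strategy.

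We show that the cost can be almost total. Our contributions are three.

First, for each $\beta\in(0,1/2)$, $m\ge3$, $\varepsilon>0$ and all large $n$, there is a game in which *every* trajectory converges to the same strategy, whose success probability is at most $m^{-(1-\varepsilon)n}$ (Theorem 1). Uniform guessing achieves at least $m^{-n}$ in any game.

Second, in every game, every convergent trajectory has limiting success probability at least $m^{1-n}$ (Theorem 2). The exponent in Theorem 1 is therefore optimal.

Third, with two actions every trajectory keeps a fraction $(1-\beta)^{n/2}$ of its initial success probability (Theorem 3). At the weight $\beta=0.1$ used for repeated games in [1], the worst case from a good start is thus at least $0.948^n$ with two actions, but can be $(1/3+o(1))^n$ with three.

The construction exploits the combination of the two features of WRFMR. An action that is no longer played still appears in the denominator of the relative frequency. Through such an action, an agent can respond to its teammates while its effect on them vanishes. We assemble these agents into a circuit that finds a part of the team that is not yet playing uniformly and makes its actions temporarily irrelevant. The exploration term then erases what that part has learned.

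Like the theorem of [1], our results concern the model with exact frequencies and a constant weight. We make no claim about the sampled algorithm, whose estimates for rarely played actions can be out of date. The game in Theorem 1 depends on $\beta$, and we do not estimate how large $n$ must be.

Section II discusses earlier work. Section III defines the model and proves two lemmas. Section IV constructs and analyzes the game. Section V gives the two guarantees and smaller examples, and Section VI concludes.

## II. PREVIOUS WORK

Earlier results fall into three groups.

The first group concerns learning from maximal rewards. The frequency heuristic goes back to Kapetanakis and Kudenko [2]. Stability analyses were given for FMRQ [3], WRFMR [1] and a learning-automata method [4]. They cover particular games or establish local stability under conditions on the optimal joint actions. We know of no earlier worst-case bound on the success probability of WRFMR.

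The second group concerns other learning rules. Li, Lai and Wang [5] exhibit suboptimal attractors for independent gradient bandits. Anagnostides *et al.* [6] prove exponential convergence times for follow the regularized leader in potential games. The gradient flow in [5] and the small-step dynamics in [6] increase the common payoff, so a good initial strategy stays good. Boltzmann Q-learning converges to a unique equilibrium when exploration is sufficiently strong [7]. Theorem 1 holds for every initial strategy and for arbitrarily weak exploration.

The third group is closest in spirit. Balcan, Blum and Mansour [8] show that small adversarial perturbations can lead improvement dynamics in potential games from good states to bad ones. Brown, Borowski and Marden [9] show that losing information about a weakly coupled agent can severely degrade the outcome of learning. Our setting has no adversary or failure: all agents follow the same deterministic rule in a fixed game.

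We borrow several standard ideas. Players serve as gates in the reductions of [10]. Relative entropy is a classical Lyapunov function for replicator equations [11]. Lemma 2 uses the fluid-limit method of queueing theory [12], and our blocks use an orthogonal array of strength two [13]. Everything needed is proved below.

## III. PRELIMINARIES

### A. REPEATED GAMES

There are $n\ge2$ agents, each with action set $[m]=\{1,\dots,m\}$, where $m\ge2$. Rewards are common and deterministic. Only the nonempty set $S\subseteq[m]^n$ of optimal joint actions matters, so we identify the game with $S$.

Agent $i$ uses a strategy $p_i=(p_{ij})_j$, and $p(a)=\prod_i p_{ia_i}$. The *success probability* is $\Phi(p)=p(S)$. We write $p^\circ$ for the uniform strategy of an agent or of a set of agents, and $|\cdot|$ for the Euclidean norm.

### B. THE MODEL OF WRFMR

The frequency and the relative frequency of obtaining the maximal reward are

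$$f_{ij}=\Pr\nolimits_p(a\in S\mid a_i=j),\qquad u_{ij}=\frac{f_{ij}}{\sum_{j'}f_{ij'}}.\tag{1}$$

WRFMR adds $\alpha[(1-\beta)u_{ij}-\beta p_{ij}]$ to $Q_{ij}$ and sets $p_{ij}\propto\exp(Q_{ij}/T)$. Its model uses exact frequencies and continuous time. Under the hypothesis of [1], this is equation (7) of that paper. For $0<\beta<1/2$, rescaling $Q$ and time gives

$$\dot Q_i=\kappa u_i-p_i,\qquad p_{ij}\propto e^{Q_{ij}},\qquad \kappa=\frac{1-\beta}{\beta}>1.\tag{2}$$

A *trajectory* is a solution of (2) with arbitrary finite initial Q-values. It exists for all time because the vector field is smooth and bounded. For comparison, at $\beta=0$ the model is $\dot Q_i=u_i$, and then $\dot\Phi=\sum_i\operatorname{Var}_{p_i}(f_i)/\sum_jf_{ij}\ge0$.

Along a trajectory, $o(1)$ refers to $t\to\infty$. We write $\operatorname{av}X=\limsup_{t\to\infty}t^{-1}\int_0^tX$. For any set of agents, put $L=-\frac1m\sum_{i,j}\log(mp_{ij})\ge0$ and $D=\sum_i|p_i-p^\circ|^2$. Then

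$$\dot L=\kappa\sum_i\langle p_i-p^\circ,u_i\rangle-D.\tag{3}$$

Since $D$ is bounded away from zero wherever $L$ is, an inequality $\dot L\le-\gamma D$ with $\gamma>0$ implies that these agents converge to $p^\circ$.

### C. TWO LEMMAS

A *coin* is a set of $k\ge3$ agents. It *fails* if they all play the same action, and *passes* otherwise.

**Lemma 1:** There is $k_0=k_0(\kappa)$ with the following property. Suppose that $S$ depends on a coin of size $k\ge k_0$ only through whether it passes, and that changing failure to passing preserves optimality. Then the agents of the coin converge to $p^\circ$ on every trajectory.

*Proof:* Let $i$ and $i'$ range over the coin, and put $\pi_{ij}=\prod_{i'\ne i}p_{i'j}$. The hypothesis gives $f_{ij}\propto1-\sigma\pi_{ij}$ for some $\sigma(t)\in[0,1]$. Since $\sum_j(1-\sigma\pi_{ij})\ge1$,

$$\langle p_i-p^\circ,u_i\rangle\le\max(s_i,0),\qquad s_i=\sum_j(1/m-p_{ij})\pi_{ij}.$$

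The events "agent $i$ is the only one in the coin not playing $j$" are disjoint. Hence $\sum_i\max(s_i,0)\le\sum_{i,j}(1-p_{ij})\pi_{ij}\le1$. By (3), $\dot L\le-D/2$ whenever $D\ge2\kappa$.

If $D\le2\kappa$, at most $32\kappa$ agents give some action probability above $3/4$. Telescoping the product gives

$$|\pi_{ij}-m^{1-k}|\le(3/4)^{k-2-32\kappa}\sum_{i'}|p_{i'j}-1/m|.$$

Subtracting $m^{1-k}$ from every $\pi_{ij}$ leaves $s_i$ unchanged. The Cauchy–Schwarz inequality now gives $\sum_i|s_i|\le k(3/4)^{k-2-32\kappa}D$. For large $k$ this is at most $D/(2\kappa)$, so again $\dot L\le-D/2$. ∎

**Lemma 2:** Let $C\subseteq[m]^g$ be nonempty, and let $u^C$ denote its relative frequencies. There is $\epsilon_0=\epsilon_0(C,\kappa)>0$ such that $\liminf p(C)\ge\epsilon_0$ whenever $g$ agents obey

$$\dot Q_i=\kappa\big(\sigma_iu_i^C+(1-\sigma_i)p^\circ\big)-p_i+o(1),\qquad \sigma_i(t)\in[0,1].\tag{4}$$

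*Proof:* We have

$$\frac d{dt}\log p_{ij}=\kappa\sigma_i\big(u^C_{ij}-\langle p_i,u^C_i\rangle\big)-p_{ij}+|p_i|^2+o(1).$$

For $x\in C$, the frequency of action $x_i$ is at least $p(x)/p_{ix_i}$. Thus $\langle p_i,u_i^C\rangle\le p_{ix_i}p(C)/p(x)$. With $\Lambda=\kappa+2$, it follows that eventually, for all $i$, $j$ and $x\in C$,

$$\Big|\frac d{dt}\log p_{ij}\Big|\le\Lambda,\qquad \frac d{dt}\log p_{ix_i}\ge\frac1{2m}-(\kappa+1)\frac{p_{ix_i}\,p(C)}{p(x)}.\tag{5}$$

Let $U=\min_{x\in C}(-\log p(x))$. Under (5) it is $g\Lambda$-Lipschitz, and $e^{-U}\le p(C)\le|C|e^{-U}$.

We claim that some $M=M(C,\kappa)>0$ has the following property: on any path satisfying (5), if $U(t)\ge M$, then $U$ falls to $U(t)/2$ within time $2mU(t)$. Given the claim, $U$ eventually drops below $M$. Each later excursion above $M$ lasts at most $2mM$, so $U\le(1+2mg\Lambda)M$ from then on. This proves the lemma.

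If the claim fails, there are paths $p^r$ satisfying (5) with $M_r=U^r(0)\to\infty$ and $U^r>M_r/2$ on $[0,2mM_r]$. By the Arzelà–Ascoli theorem, along a subsequence the functions

$$\min\{-M_r^{-1}\log p^r_{ij}(M_rs),\ 2+2mg\Lambda\}$$

converge uniformly on $[0,2m]$ to Lipschitz functions $\ell_{ij}(s)\ge0$. Since $U^r/M_r\le1+2mg\Lambda$, the truncation does not affect the minimum over $C$. Hence $U^r(M_rs)/M_r$ converges uniformly to $V(s)=\min_{x\in C}\sum_i\ell_{ix_i}(s)$, with $V(0)=1$ and $V\ge1/2$.

Take an interior point $s$ at which $V$ and all $\ell_{ij}$ are differentiable, and let $x$ attain the minimum there. Then $V'(s)=\sum_i\ell'_{ix_i}(s)$. If $\ell_{ix_i}(s)=0$, then $\ell'_{ix_i}(s)=0$ by nonnegativity. If $\ell_{ix_i}(s)>0$, then $\sum_{i'}\ell_{i'x_{i'}}-V-\ell_{ix_i}$ is below a negative constant near $s$, and the coordinates of $x$ are not truncated there. The last term in (5) therefore tends to zero uniformly on that neighborhood, which gives $\ell'_{ix_i}(s)\le-1/(2m)$.

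The second case occurs for some $i$ because $V(s)>0$. Thus $V'\le-1/(2m)$ almost everywhere, and $V(2m)\le0$, a contradiction. ∎

## IV. A WORST-CASE GAME FOR COOPERATIVE AGENTS

### A. FORMULATION OF THE GAME

Fix $m\ge3$ and $\kappa>1$. Almost all agents belong to *blocks*, and success requires all blocks but one to play a word from a sparse code. A smaller number of *gates* controls which block is excused. Finally, *coins* turn a weighted objective into a set $S$.

The parameters are positive integers $K$ and $d$, the block size $g=2^d$, and the number of blocks $B\ge2$, which is a multiple of $K$.

**1) Constants.** Put $v_*=(\kappa-1)/(12\kappa)$. Choose $k\ge k_0$ so large that $\rho=1-m^{1-k}$ satisfies

$$(\kappa+1)(1/\rho-1)<v_*/8.\tag{6}$$

Choose an integer $r_0\ge1$ such that $w=\rho^{r_0}$ gives

$$v:=\kappa-1-(\kappa+1)w\in[v_*/2,v_*].$$

This is possible because, as $r_0$ increases from zero, the expression rises from $-2$ toward $\kappa-1$ in steps smaller than $v_*/8$. With $c=v/(2(1+w+v))<1/24$, define

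$$\phi(H)=\frac{cH}{2(1+cH)},\quad \psi(q)=\frac{wq}{1-(1-w)q},\quad \chi(H)=\psi(\phi(H))=\frac{wcH}{2+(1+w)cH}.\tag{7}$$

On $[0,1]$, the function $\psi$ is increasing and convex. On the same interval, $0<\chi'\le1$, $\chi(H)\ge wcH/3$, and $\chi''\le-2c_1$ for some $c_1\in(0,1]$. All these constants depend only on $m$ and $\kappa$. Now set

$$\delta=\frac1{50m^2\kappa g^{3/2}},\qquad \eta_1=\frac18,\qquad \eta_{b+1}=\frac{c_1\delta^2\eta_b^2}{32gm},\qquad \xi=\frac{\chi(\eta_{K+1})}3.\tag{8}$$

**2) Blocks.** Each block consists of $g$ agents, indexed by $\{0,1\}^d$. Identify their actions with $\mathbb Z_m$. Let $C$ be the set of the $m^{d+1}$ words

$$(s_1,\dots,s_d)\mapsto z_0+z_1s_1+\dots+z_ds_d,\qquad z\in\mathbb Z_m^{d+1}.$$

Any two coordinates of a uniformly random word are independent and uniform. Indeed, their difference is uniform and does not involve $z_0$. Let $\epsilon_0$ be the constant of Lemma 2 for $C$.

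The blocks are ordered and divided into *groups* of $K$ consecutive blocks. When discussing one group, we number its blocks $1,\dots,K$.

**3) Gates.** A gate is a single agent. It *fires*, *rests* or *probes* when it plays action $1$, $2$ or $3$, respectively. Each gate $i$ has a *rule* $h_i$, which is a function of other agents' actions with values in $[-1,2]$. There are four kinds of gates. We call the first three *ordinary*.

- **Trackers.** Each group has two trackers for every position $i$ in a block and every action $j$. Their rules are
$$\frac12\pm\sum_{b=1}^K\eta_b\Big(\mathbf 1[\text{agent $i$ of block $b$ plays }j]-\frac1m\Big).$$
- **Comparators.** Block $b$ of a group has one comparator. Its rule is the fraction of the group's trackers that fire, minus $\chi(1/2)$, plus $5\eta_{b+1}$.
- **Amplifiers.** Each block has $1+\lceil\log_2(1/\xi)\rceil$ layers of $\lceil24/(wc)\rceil$ amplifiers each. The rule in the first layer is $2\xi-\mathbf 1[\text{the block's comparator fires}]$. In each later layer it is the indicator that some gate of the preceding layer fires. The block *calls* if some gate of its last layer fires.
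- **Actuators.** Give the blocks distinct binary addresses of length $l=\lceil\log_2B\rceil$. For every address position and each of its two values, there are $J$ actuators. Let $A_b$ consist of the $lJ$ actuators that match the address of block $b$. An actuator's rule is $1$ if some block calls and the actuator lies in $A_b$ for the first calling block $b$. Otherwise its rule is $-1$.

Here $J$ is the least positive integer such that

$$\frac B{\epsilon_0}\big(1+(1/\rho-1)\chi(1/2)\big)^{-J}<\frac{\delta}{\kappa\sqrt g}.\tag{9}$$

Choose $k'\ge k_0$ large and put $\rho'=1-m^{1-k'}$. We can then round the values of each rule down to values $\tilde h_i\in[h_i-\xi,h_i]$ for which $v(1+\tilde h_i/2)$ is a power of $\rho'$, with exponent in $\{0,\dots,R'\}$. Both $k'$ and $R'$ depend only on $m$, $\kappa$ and $\xi$.

**4) Optimal joint actions.** Let $a$ be a joint action of the blocks and gates. Put $W_b(a)=\rho^{N_b}$, where $N_b$ is the number of actuators in $A_b$ that do not fire.

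Set $G(a)=0$ if at least two blocks play outside $C$, if at least two gates probe, or if a gate plays an action larger than $3$. Otherwise set

$$G(a)=W(a)\prod_{i\text{ fires}}w\prod_{i\text{ probes}}v\big(1+\tilde h_i(a)/2\big),\tag{10}$$

where $W=W_b$ if block $b$ plays outside $C$, and $W=\max_bW_b$ if no block does.

Formula (10) expresses each nonzero $G(a)$ as $\rho^{r(a)}(\rho')^{r'(a)}$, with $r'(a)\le R'$ and

$$r(a)\le R:=lJ+r_0\cdot(\text{number of gates}).$$

Add $R$ coins of size $k$ and $R'$ coins of size $k'$. A joint action belongs to $S$ if and only if $G(a)>0$, the first $r(a)$ coins of the first kind pass, and the first $r'(a)$ coins of the second kind pass. Clearly $S$ is nonempty.

### B. ANALYSIS OF THE COMPONENTS

Fix any trajectory. Let $G_0$ equal $G$ when no gate probes, and zero otherwise. Let $\mu$ be the time-dependent distribution proportional to $G_0(a)p(a)$. For a gate $i$, define

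$$z_i=Q_{i1}-Q_{i2},\qquad q_i=\frac1{1+e^{-z_i}},\qquad y_i=\psi(q_i),\qquad H_i=E_\mu\tilde h_i.$$

We call $H_i$ the *input* of the gate and $y_i$ its *output*. The gate is *silent* if $y_i\to0$. By (10), under $\mu$ each ordinary gate fires with probability $y_i$, independently of all other agents.

Let $\Phi_b$ be the probability under $p$ that block $b$ plays in $C$. Let $\overline W_b$ be the mean of $W_b$ when the actuators fire independently with probabilities $y_i$, so that

$$\overline W_b=\rho^{lJ}\prod_{i\in A_b}\big(1+(1/\rho-1)y_i\big).\tag{11}$$

**Lemma 3:**

(a) For every gate $i$ and every $j\ge3$, $p_{ij}\to0$.

(b) The agents of block $b$ obey $\dot Q_i=\kappa\hat u_i-p_i+o(1)$. Here $\hat u_i$ is the probability vector with $\hat u_{ij}\propto E_p[1+\omega_b\mathbf 1_C\mid a_i=j]$, and

$$0\le\omega_b\le\sum_{b'\ne b}\frac{\overline W_{b'}}{\overline W_b\,\Phi_{b'}}.\tag{12}$$

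The marginal of $\mu$ on this block is proportional to $(1+\omega_b\mathbf 1_C)p$.

(c) Every gate obeys

$$\dot z=1-\frac{\kappa(1-w\lambda)}{1+w\lambda+v(1+H/2)}-2q+o(1),\tag{13}$$

where $\lambda=1$ for an ordinary gate and $\lambda(t)\in[1,1/\rho]$ for an actuator.

*Proof:* By Lemma 1, the passing probabilities of the coins tend to $\rho$ and $\rho'$. Hence $f_{ij}=(1+o(1))E_p[G\mid a_i=j]$ for all block agents and gates.

Suppose that gate $i$ probes in $a$. Let $a'$ and $a''$ be obtained by letting it rest and fire, respectively. If $G(a)>0$, no other gate probes, and (10) gives

$$G(a)\le2v\,G_0(a')\le(2v/w)\,G_0(a'').\tag{14}$$

Thus $u_{i3}\le2v+o(1)$, while $u_{ij}=0$ for $j>3$. For every $j\ge3$,

$$\frac d{dt}\Big(\frac{Q_{i1}+Q_{i2}}2-Q_{ij}\Big)\ge\frac{\kappa-1-3\kappa u_{i3}}2\ge\frac{\kappa-1}4-o(1).$$

This proves (a).

Now condition on the action of any agent other than $i$. By (14), the joint actions in which $i$ probes contribute to the expectation of $G$ at most $2vp_{i3}/(w(p_{i1}+p_{i2}))=o(1)$ times the expectation of $G_0$. We may therefore replace $G$ by $G_0$, at the cost of a factor $1+o(1)$, in every frequency except that of a gate's own probe action.

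Condition next on the word played by block $b$. Up to a common positive factor, the expectation of $G_0$ is $\overline W_b$ for a word outside $C$. For a word in $C$ it is

$$\overline{\max\nolimits_{b'}W_{b'}}+\sum_{b'\ne b}\overline W_{b'}\frac{1-\Phi_{b'}}{\Phi_{b'}},$$

where the bar denotes the same mean as in (11). The first term lies between $\overline W_b$ and $\sum_{b'}\overline W_{b'}$. This proves (b).

For (c), observe that under $\mu$ a gate is independent of the arguments of its rule. For an actuator, this holds because those arguments are ordinary gates. Hence

$$E_p[G\mid a_i=3]=v(1+H_i/2)\,E_p[G_0\mid a_i=2].$$

Firing instead of resting multiplies $G_0$ by $w$ for an ordinary gate, and by a factor in $[w,w/\rho]$ for an actuator. Up to factors $1+o(1)$, the three frequencies are therefore in the ratio $w\lambda:1:v(1+H/2)$. By (a), $p_{i1}-p_{i2}=2q-1+o(1)$. Substitution in (2) gives (13). ∎

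Say that a block *settles* if its agents converge to $p^\circ$. Let $\Delta_b\in\mathbb R^{gm}$ have entries $\mu(a_i=j)-1/m$, where $i$ ranges over block $b$.

**Lemma 4:** If block $b$ settles, then $\Delta_b\to0$. If it does not settle, then eventually $|\Delta_b|\ge\delta$. If $\limsup\omega_b<\delta/(\kappa\sqrt g)$, then it settles.

*Proof:* Let $\nu$ be the distribution on $[m]^g$ proportional to $1+\omega_b\mathbf 1_C$. It is a mixture of the uniform distributions on $[m]^g$ and on $C$. Its coordinates are therefore uniform and pairwise independent.

Put $\theta_{ij}=Q_{ij}-\frac1m\sum_{j'}Q_{ij'}$ and $Z(x)=\sum_i\theta_{ix_i}$. Then

$$E_\nu Z=0,\qquad E_\nu Z^2=|\theta|^2/m,\qquad |Z|\le\sqrt g\,|\theta|.$$

The marginal of $\mu$ on the block is proportional to $\nu e^Z$, so $\langle\theta,\Delta_b\rangle=E_\nu[Ze^Z]/E_\nu e^Z$. If $|\theta|\le g^{-1/2}$, then $Z(e^Z-1)\ge(1-e^{-1})Z^2$ and $e^Z\le e$, so this ratio is at least $|\theta|^2/(5m)$. By convexity of $s\mapsto\log E_\nu e^{sZ}$, the ratio divided by $|\theta|$ is nondecreasing along each ray from the origin. Thus, for all $\theta$,

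$$\langle\theta,\Delta_b\rangle\ge\frac{|\theta|}{5m}\min(|\theta|,g^{-1/2}).\tag{15}$$

The case $\omega_b=0$ gives the same lower bound for $\langle\theta,p-p^\circ\rangle$. Since $\dot\theta=\kappa(\hat u-p^\circ)-(p-p^\circ)+o(1)$, for $\theta\ne0$ we obtain

$$\frac d{dt}|\theta|\le\kappa|\hat u-p^\circ|-\frac1{5m}\min(|\theta|,g^{-1/2})+o(1).\tag{16}$$

If each $\hat u_i$ is proportional to a vector with entries in $[1,1+\gamma]$, then $|\hat u-p^\circ|\le\sqrt g\,\gamma$. This always holds with $\gamma=\omega_b$. When $|\theta|\le g^{-1/2}$, it also holds with $\gamma=g|\theta|^2$. To see this, write

$$\hat u_{ij}\propto E_\nu[e^{Z-\theta_{ij}}\mid x_i=j].$$

The exponent has conditional mean zero by pairwise independence, and absolute value at most $\sqrt g|\theta|$. It remains to apply $1+s\le e^s\le1+s+s^2$ for $|s|\le1$.

Consequently, for $0<|\theta|\le5m\delta$, the right side of (16) is at most $-|\theta|/(10m)+o(1)$. If $|\theta|\le5m\delta$ at arbitrarily late times, it follows that $\theta\to0$. The block then settles, and $\Delta_b\to0$ because $Z\to0$ uniformly.

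Otherwise $|\theta|>5m\delta$ eventually, so the block does not settle. Inequality (15) then gives $|\Delta_b|\ge\delta$, and (16) gives

$$\frac d{dt}|\theta|\le\kappa\sqrt g\,\omega_b-\delta+o(1).$$

This is impossible if $\limsup\omega_b<\delta/(\kappa\sqrt g)$. ∎

**Lemma 5:**

(a) For any gate, $\liminf H\ge x>0$ implies $\liminf y\ge\chi(x)$.

(b) For an ordinary gate and $x\ge0$, $\limsup H\le x$ implies $\limsup y\le\chi(x)$.

(c) An ordinary gate with $\operatorname{av}H<0$ is silent. So is an actuator with $\limsup H\le-1/2$.

(d) An ordinary gate with $\liminf H>0$ satisfies $\operatorname{av}(y-\chi(H))\le0$.

*Proof:* By the definition of $v$, equation (13) can be written as

$$\dot z=\frac{(\kappa+1)w(\lambda-1)+vH/2}{1+w\lambda+v(1+H/2)}-2q+o(1).\tag{17}$$

For $\lambda=1$ this is $\dot z=2(\phi(H)-q)+o(1)$. By (13), increasing $\lambda$ increases the right side. Since $q$ is an increasing function of $z$, scalar comparison gives (a) and (b).

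For an ordinary gate, $\dot z\le2\phi(H)+o(1)\le cH+o(1)$. For an actuator as in (c), inequality (6) and $v\ge v_*/2$ keep the fraction in (17) eventually below a negative constant. In both cases $z\to-\infty$, which proves (c).

In (d), parts (a) and (b) show that $z$ is bounded. Convexity of $\psi$ gives, at all late times,

$$\chi(H)-y\ge\psi'(q)(\phi(H)-q)=\tfrac12\psi'(q)\dot z+o(1).$$

The term $\psi'(q)\dot z$ is the time derivative of a smooth function of the bounded variable $z$. Its time average therefore tends to zero. ∎

The next lemma shows that the circuit detects an unsettled block even if that block oscillates forever.

**Lemma 6:** Suppose that blocks $1,\dots,b-1$ of a group settle. If block $b$ settles, then its comparator has $\liminf H>0$ and all its amplifiers are silent. If block $b$ does not settle, then $\liminf\mu(b\text{ calls})\ge0.9$.

*Proof:* Put $s=\sum_{b'=1}^K\eta_{b'}\Delta_{b'}$, and let $Y$ be the mean output of the group's $2gm$ trackers. Their inputs are $1/2\pm s_{ij}$, reduced by at most $\xi$, and lie in $[1/8,3/4]$. The comparator's input is $Y-\chi(1/2)+5\eta_{b+1}$, reduced by at most $\xi$. Note also that $\sum_{b'>b}\eta_{b'}\le2\eta_{b+1}$.

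Suppose that $b$ settles. By Lemma 4, $\limsup|s_{ij}|\le2\eta_{b+1}$. Lemma 5(a) and $\chi'\le1$ give

$$\liminf Y\ge\chi(1/2)-2\eta_{b+1}-\xi.$$

The comparator thus has $\liminf H\ge3\eta_{b+1}-2\xi\ge\eta_{K+1}$, and hence $\liminf y\ge3\xi$. Applying Lemma 5(b) with $x=0$, one layer at a time, shows that all the amplifiers are silent.

Suppose that $b$ does not settle. Since $|\Delta_{b'}|\le\sqrt g$, Lemma 4 and (8) give, eventually,

$$|s|\ge\eta_b\delta-2\sqrt g\,\eta_{b+1}-o(1)\ge\eta_b\delta/2.$$

By strict concavity, $\chi(1/2+s_{ij})+\chi(1/2-s_{ij})\le2\chi(1/2)-2c_1s_{ij}^2$. Lemma 5(d) now yields

$$\operatorname{av}Y\le\chi(1/2)-\frac{c_1\eta_b^2\delta^2}{4gm}=\chi(1/2)-8\eta_{b+1}.$$

The comparator therefore has $\operatorname{av}H<0$ and is silent. Every amplifier in the first layer then has $\liminf H\ge\xi$.

Suppose that all gates of some layer have $\liminf H\ge x$, where $\xi\le x\le1$. By Lemma 5(a) and independence, the $\mu$-probability that at least one fires has lower limit at least $1-e^{-8x}\ge\min(3x,0.9)$. The next layer therefore has $\liminf H\ge\min(2x,0.8)$. By induction, the last layer has $\liminf H\ge0.8$, and the claim follows. ∎

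### C. ANALYSIS OF THE GAME

**Theorem 1:** Let $m\ge3$, $0<\beta<1/2$ and $\varepsilon>0$. For every sufficiently large $n$, there are a cooperative repeated game with $n$ agents and $m$ actions per agent, and a joint strategy $p^*$, such that every trajectory of the WRFMR model converges to $p^*$ and

$$\Phi(p^*)\le m^{-(1-\varepsilon)n}.$$

*Proof:* We first show that all blocks settle. The equations in Lemma 3(b) have the form (4), so Lemma 2 gives $\liminf\Phi_{b'}\ge\epsilon_0$ for every block $b'$.

Suppose that some block does not settle, and let $b$ be the first such block. By Lemma 6, $b$ is the first calling block with $\mu$-probability at least $0.9-o(1)$. The actuators in $A_b$ thus have $\liminf H\ge1/2$, and all other actuators have $\limsup H\le-1/2$. By Lemma 5, the former have $\liminf y\ge\chi(1/2)$ and the latter are silent.

For $b'\ne b$, the set $A_b\setminus A_{b'}$ has at least $J$ elements. Hence (11) gives

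$$\limsup\overline W_{b'}/\overline W_b\le\big(1+(1/\rho-1)\chi(1/2)\big)^{-J}.$$

By (9) and (12), $\limsup\omega_b<\delta/(\kappa\sqrt g)$. Lemma 4 then says that $b$ settles, a contradiction.

We next identify the limit. All blocks and coins converge to $p^\circ$. By Lemma 6, all amplifiers are silent, and so all actuators are silent too. The marginal of $\mu$ on the blocks therefore converges to the uniform distribution on the configurations with at most one block outside $C$. The inputs of the trackers converge to positive limits, so their outputs converge by Lemma 5(a) and (b). The same then holds for the comparators. None of these limits depends on the trajectory. Together with Lemma 3(a), this gives a common limit $p^*$.

Success requires at least $B-1$ blocks to play in $C$. Hence

$$\Phi(p^*)\le B\,m^{-(g-d-1)(B-1)}.\tag{18}$$

It remains to count the agents. Implied constants may depend on $m$, $\kappa$ and the indicated subscripts. By (8) and (9), $\log(1/\xi)=O_K(\log g)$ and $J=O_g(\log B)$. There are $2gmB/K$ trackers, $O_K(B\log g)$ comparators and amplifiers, and $O_g(\log^2B)$ actuators. The coins of the first kind use $O(1)$ agents per gate. Those of the second kind use $O_{K,g}(1)$ agents in all. The total is

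$$gB+O(gB/K)+O_K(B\log g)+O_{K,g}(\log^2B).$$

We may assume $\varepsilon<1$. Put $\gamma=\varepsilon/3$. Choose $K$, and then $g$, so that $d+1\le\gamma g$ and the total is at most $(1+\gamma)gB$ for all large $B$.

Given a large $n$, let $B$ be the largest multiple of $K$ with $(1+\gamma)gB\le n$. Fill the remaining places with agents whose actions do not affect $S$. These converge to $p^\circ$ by (3). Finally, (18) gives

$$\log_m\Phi(p^*)\le-\frac{1-\gamma}{1+\gamma}\,n+O_{K,g}(\log n)\le-(1-\varepsilon)n$$

for all sufficiently large $n$. ∎

## V. GUARANTEES AND EXAMPLES

### A. THE EXPONENT IS OPTIMAL

**Theorem 2:** Let $n,m\ge2$ and $0<\beta<1/2$. In any game, if a trajectory of the model converges to $p$, then $\Phi(p)\ge m^{1-n}$.

*Proof:* Lemma 2 with $C=S$ gives $\Phi(p)>0$, so the relative frequencies are continuous at $p$. The derivative of $\log p_{ij}$ converges to $\kappa u_{ij}-p_{ij}-\tau_i$, where $\tau_i=\kappa\langle p_i,u_i\rangle-|p_i|^2$. This limit is nonpositive, and it is zero if $p_{ij}>0$. Summing over $j$ gives $m\tau_i\ge\kappa-1>0$.

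In this proof, let $\mu$ be $p$ conditioned on $S$, with marginals $\mu_i$. On the support of $p_i$,

$$\frac{\mu_{ij}}{p_{ij}}=\frac{u_{ij}}{\langle p_i,u_i\rangle}=\frac{p_{ij}+\tau_i}{|p_i|^2+\tau_i}.$$

All sums below run over this support. Jensen's inequality and $m|p_i|^2\ge1$ give

$$\sum_j\mu_{ij}\log\frac{\mu_{ij}}{p_{ij}^2}\le\log\sum_j\frac{\mu_{ij}^2}{p_{ij}^2}\le\log\frac{|p_i|^2+2\tau_i+m\tau_i^2}{(|p_i|^2+\tau_i)^2}\le\log m.$$

Writing $\operatorname{Ent}$ for Shannon entropy, we obtain

$$\log\Phi(p)=\operatorname{Ent}(\mu)+\sum_{i,j}\mu_{ij}\log p_{ij}\ge\operatorname{Ent}(\mu)-\frac12\sum_i\operatorname{Ent}(\mu_i)-\frac n2\log m.$$

Now $\operatorname{Ent}(\mu)\ge\frac12(\operatorname{Ent}(\mu_1)+\operatorname{Ent}(\mu_2))$, and each of the other $n-2$ marginal entropies is at most $\log m$. Hence $\log\Phi(p)\ge-(n-1)\log m$. ∎

Equality holds for $S=\{(j,\dots,j):j\in[m]\}$ with zero initial Q-values.

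### B. THREE ACTIONS ARE NECESSARY

**Theorem 3:** Let $m=2$ and $0<\beta<1/2$. In any game, every trajectory of the model satisfies

$$\Phi(p(t))\ge(1-\beta)^{n/2}\,\Phi(p(0))\qquad\text{for all }t\ge0.$$

*Proof:* Put $x_i=p_{i1}-p_{i2}$ and $r_i=u_{i1}-u_{i2}$. Then $\dot x_i=\frac12(1-x_i^2)(\kappa r_i-x_i)$. Also $\Phi=\frac12(f_{i1}+f_{i2})(1+x_ir_i)$, where the frequencies $f_{ij}$ do not depend on $x_i$. The function $V=\log\Phi-\frac12\sum_i\log(\kappa+x_i^2)$ therefore satisfies

$$\frac{\partial V}{\partial x_i}=\frac{\kappa r_i-x_i}{(1+x_ir_i)(\kappa+x_i^2)}.$$

This has the sign of $\dot x_i$, so $V$ is nondecreasing. The claim follows from $\kappa\le\kappa+x_i^2\le\kappa+1$ and $\kappa/(\kappa+1)=1-\beta$. ∎

The three theorems combine as follows. Among the games in which all trajectories have the same limit, let $\Phi_{\min}(n)$ be the least limiting success probability. For every fixed $\beta\in(0,1/2)$,

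$$\lim_{n\to\infty}\Phi_{\min}(n)^{1/n}=\frac1m\quad(m\ge3),\qquad\qquad \Phi_{\min}(n)^{1/n}\ge\sqrt{1-\beta}\quad(m=2).$$

The second statement follows from Theorem 3 by starting arbitrarily close to an optimal joint action.

### C. SMALLER EXAMPLES

Some exponential loss occurs even with two actions. Require $\lfloor n/k_0\rfloor$ disjoint coins of size $k_0$ to pass. By Lemma 1, the success probability tends to $(1-2^{1-k_0})^{\lfloor n/k_0\rfloor}$ on every trajectory.

Failure from every initial condition also occurs with two agents. Let one agent choose a point, and the other a line, of a projective plane of order $r$. They succeed if the point lies on the line. The incidence matrix $A$ has row and column sums $r+1$, and it has norm $\sqrt r$ on vectors with zero sum. By (3),

$$\dot L=\frac{2\kappa}{r+1}(p_1-p^\circ)^{\mathsf T}A(p_2-p^\circ)-D\le-\Big(1-\frac{\kappa\sqrt r}{r+1}\Big)D.$$

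Thus every trajectory converges to uniform play if $\kappa\sqrt r<r+1$. For $\beta=0.4$, the seven-point plane gives a limiting success probability of $3/7$. For $\beta=0.1$, the plane of order $79$ gives $80/6321$, which is below $1.3\%$.

## VI. CONCLUSION

The stability theorem of [1] has no useful approximate extension to all large cooperative games. With three or more actions and any constant weight in $(0,1/2)$, the WRFMR model can lose its coordination from every initial condition, down to the exponent of random guessing. No convergent trajectory can have a worse exponent. With two actions, a Lyapunov function limits the loss to a factor $\sqrt{1-\beta}$ per agent.

Three questions remain open: the exact exponent for two actions, the validity of Theorem 2 for the upper limit of $\Phi$ on nonconvergent trajectories, and the worst case for the sampled algorithm.
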